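# Explanation-Based Learning with Exponentially Many Explanations: A Dichotomy for Finite-State Domain Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-general domain theory may explain an example in many ways, most of them wrong. Cohen's abductive explanation-based learning (A-EBL) chooses among these explanations by set covering, but only when they can all be listed in polynomial time. This paper removes that assumption for finite-state theories, in which an automaton decides whether an explanation applies to an example. A decidable test separates these theories into two classes. If a theory passes, a new algorithm learns all of its specializations in polynomial time, either incrementally or from noisy examples, however many explanations there are. If it fails, every covering learner needs exponential resources, under any reformulation of the theory. For conjunctive theories, failure also makes the problem as hard as learning DNF, for every algorithm. A two-sided version of the test classifies all finite-state theories when rules may have exceptions. For statistical query learners, both classifications are unconditional.

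**Keywords.** Explanation-based learning, theory specialization, multiple explanations, automatic families, dichotomy theorems

## 1. Introduction

### 1.1. Motivation

Explanation-based generalization (EBG) turns a proof of an example into a rule. When the domain theory is imperfect, an example can have several proofs, and only some of the resulting rules are correct. Cohen (1992) addressed this *multiple explanation problem* with A-EBL. That algorithm forms a rule from every proof of every positive example, discards the rules refuted by negative examples, and covers the data with those that remain.

A-EBL requires a *tractable* theory, one whose proofs of a goal can all be produced in polynomial time. Cohen pointed out how restrictive this is, and his own applications lead naturally beyond it. A theory that must assume an unknown threshold has exponentially many proofs once the threshold is written in binary. So does a theory whose explanations may be abstracted at any number of nodes.

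The first of these theories is easy to specialize, and the second can be as hard as DNF. The number of explanations therefore does not determine the difficulty, and the basic question remains: *for which domain theories can the multiple explanation problem be solved?* Cohen also asked for methods that are incremental, tolerate noise, and learn rules with exceptions.

We study these questions for finite-state theories. We define two decidable properties of a theory, being *benign* and being *tame*, and prove three classifications.

*Covering learners.* Every benign theory can be specialized in polynomial time, incrementally or under classification noise. For every other finite-state theory, any learner that generalizes single examples and outputs a union of the generalizations needs exponentially many generalizations or mistakes (Corollaries 1 and 2).

*Arbitrary learners.* For conjunctive theories, the same line separates polynomial time from DNF-hardness (Theorem 4). Thus, unless DNF is learnable, our algorithm succeeds on every such theory on which any algorithm succeeds. A similar result holds for branching recursion over terms (Theorem 6).

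*Exceptions.* If rules may have exceptions, every tame theory can be specialized in polynomial time. Every other finite-state theory is as hard as DNF or, in the presence of noise, as hard as noisy linear equations modulo a prime (Theorem 5).

### 1.2. Overview

The algorithm never selects an explanation. It generalizes a positive example to all examples that *share* with it an explanation of a certain form. For a benign theory, polynomially many forms suffice. For any other theory, a pumping argument embeds the unique disjointness problem in the theory.

Section 2 describes the problem and the algorithm, Section 3 analyzes the algorithm, and Section 4 proves the matching lower bounds. The last sections discuss related work and what remains open.

## 2. Prototype EBL

### 2.1. The theory specialization problem

Fix a domain theory and an operationality criterion. By an *explanation* we mean an abstract explanation structure, that is, a proof with its operational subproofs and instantiations removed. Write $(x,y)\in R$ if the rule that EBG derives from explanation $y$ covers example $x$. Only this relation matters below, so we identify the theory with it. For any set $L$ of pairs, let $L_y=\{x:(x,y)\in L\}$. The *rules* of the theory are the sets $R_y$.

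**Definition 1** *A* specialization with $s$ rules *is a concept $C=R_{y_1}\cup\dots\cup R_{y_s}$.*

These are the concepts for which A-EBL is competent (Cohen, 1992, Theorem 2).

**Definition 2** *Let examples and explanations be strings over finite alphabets $A$ and $B$, padded to a common length $n$, and read a pair $(x,y)$ as a word over $A\times B$. The theory is* finite-state *if $R$ is a regular language.*

Every regular relation arises from a Horn clause theory. In the theory below, `check` is an operational predicate that runs the automaton, and EBG replaces `Y` with the list that was assumed.

```
goal(X) ← assume(Y), check(X,Y).
assume([]).
assume([b|Y]) ← assume(Y).        (one clause for each b in B)
```

The theory is fixed, and the learner knows $n$ and $s$. We use three standard models.

- An *incremental* learner sees examples in any order and predicts each label before being told it.
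- A *pac-learner* sees examples from an arbitrary distribution. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$, in any representation that can be evaluated in polynomial time.
- A *statistical query* (SQ) learner has the same goal. It sees unlabeled examples, and can request the expectation of any $[0,1]$-valued function of a labeled example to within a tolerance $\tau$.

A polynomial SQ learner yields a polynomial pac-learner that tolerates random classification noise at any fixed rate below $1/2$ (Kearns, 1998).

We call a theory *robustly learnable* if its specializations have both a polynomial-time incremental learner making polynomially many mistakes and a polynomial-time SQ learner. Polynomials are in $n,s,1/\epsilon$ and $1/\delta$.

We call a theory *DNF-hard* if a polynomial pac-learner for its specializations yields one for DNF. No such DNF learner exists if local pseudorandom generators of polynomial stretch exist (Daniely & Vardi, 2021), or under subexponential hardness of learning with errors (Vardi, 2026).

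### 2.2. Theories generating exponentially many explanations

Table 1 lists five finite-state theories. In each, some example is covered by exponentially many different rules. The last two columns are explained in Sections 3.1 and 4.5. Inner products are taken over the integers unless stated otherwise.

*Table 1.* Five finite-state theories.

| Theory | $y$ explains $x$ when | Benign | Tame |
|---|---|---|---|
| threshold | $x\ge y$ as binary numerals | yes | yes |
| window | the bits of $x$ and $y$ agree on an interval marked in $x$ | yes | yes |
| some-item | $x\cdot y\ne0$ | yes | no |
| abstraction | $x_i=y_i$ wherever $y_i$ is not a wildcard | no | no |
| not-one | $x\cdot y\ne1$ | no | no |

### 2.3. The P-EBL algorithm

Suppose $x$ and $x'$ have a common explanation $y$, and $x$ also has the explanation $y'$. By analogy, one might expect $y'$ to explain $x'$. We restrict attention to sets of pairs within which this inference is valid.

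**Definition 3** *A set $L\subseteq R$ is* safe *if*
$$(x,y),\ (x,y'),\ (x',y)\in L\quad\Longrightarrow\quad (x',y')\in R .$$
*A* safe cover *for length $n$ is a family of safe sets whose union consists of the pairs of length $n$ in $R$. It has* degree *$N$ if each example and each explanation occurs in at most $N$ of its members.*

The *analogy class* of $x$ with respect to $L$ is
$$G(x,L)=\{x' : (x,z)\in L\text{ and }(x',z)\in L\text{ for some }z\}.$$

**Lemma 1** *If $L$ is safe and $(x,y)\in L$, then $L_y\subseteq G(x,L)\subseteq R_y$.*

**Proof:** For the first inclusion take $z=y$. For the second, let $z$ witness that $x'\in G(x,L)$. Then $(x,z),(x,y),(x',z)\in L$, so $(x',y)\in R$. ■

Thus one example recovers a whole piece of the correct rule, although the correct explanation $y$ is unknown. Figure 1 gives the resulting algorithm, *prototype EBL*.

```
Algorithm P-EBL
Input: a safe cover
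begin
  H ← ∅
  for each example x do
    predict "positive" iff x belongs to some member of H
    if the prediction was wrong and x is positive then
      add G(x,L) to H for each L in the cover in which x occurs
    if the prediction was wrong and x is negative then
      delete from H every member that contains x
  endfor
end
```
*Figure 1.* The P-EBL algorithm.

For a tractable theory, the sets $R_y\times\{y\}$ form a safe cover of polynomial degree. Its analogy classes are exactly the candidate rules of A-EBL.

### 2.4. An example

In the threshold theory, let $L^0$ consist of the pairs with $x=y$. Let $L^i$ consist of the pairs that first differ at bit $i$, with $x_i=1$ and $y_i=0$. These $n+1$ sets form a safe cover.

The positive example $1101$ has fourteen explanations, but it proposes only the classes $1{*}{*}{*}$, $11{*}{*}$ and $1101$. If the true threshold is $1010$, the negative example $1001$ deletes the first class, and the other two are correct.

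This is the familiar division of an interval into dyadic pieces. The next section constructs such a cover mechanically, for every finite-state theory that has one of polynomial size.

## 3. Formal analysis of P-EBL

### 3.1. Competence results

#### 3.1.1. Preliminary definitions

Let $h:(A\times B)^*\to M$ be the morphism onto the syntactic monoid of $R$. The monoid $M$ is finite. With $P=h(R)$, a word $w$ is in $R$ exactly when $h(w)\in P$.

The *syntactic order* puts $\gamma\le\gamma'$ if $\alpha\gamma\beta\in P$ implies $\alpha\gamma'\beta\in P$ for all $\alpha,\beta\in M$. It is a partial order compatible with multiplication, and $P$ is closed upward. The complement of $R$ has the same monoid with the order reversed.

**Definition 4** *Let $e\in M$ be idempotent. An element $c$ is a* corner *of $e$ if there are strings $x_0,x_1,y_0,y_1$ of one length with*
$$h(x_0,y_0)=h(x_0,y_1)=h(x_1,y_0)=e,\qquad h(x_1,y_1)=c .$$
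*The theory is* benign *if $e\le ece$ for every idempotent $e$ and every corner $c$ of $e$. It is* tame *if $e=ece$ in all these cases.*

A theory is therefore tame exactly when it and its complement are both benign.

Both properties are decidable in time polynomial in $|M|$, $|A|$ and $|B|$. Indeed, the quadruples $(h(x_i,y_j))_{i,j}$ form the submonoid of $M^4$ generated by the quadruples coming from strings of length one, so all corners can be listed.

We use the factorization forest theorem (Simon, 1990) in the following form. Every nonempty word is the root of a tree of height at most $9|M|$ in which:

- the leaves are letters;
- each inner node is the concatenation of its two or more children;
- if a node has three or more children, $h$ maps all of them to the same idempotent.

#### 3.1.2. Construction of a safe cover

**Theorem 1** *For every benign theory there is a constant $K$ such that, for each $n\ge1$, a safe cover with $O(n^K)$ members can be listed in polynomial time. For each member $L$, whether $x'\in G(x,L)$ can be decided in time $O(n)$.*

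**Proof:** A *template* divides the $n$ positions into consecutive nonempty *fields*. A field either has length one and is labeled by a letter of $A\times B$, or is labeled by an idempotent. A word matches the template if it has the given letter in each field of the first kind, and a segment with the given image under $h$ in each field of the second kind. We identify a template with the set of words matching it.

An *outcome* of a template is a product with one factor per field, taken in order. A letter field contributes the image of its letter. A field labeled $e$ contributes any corner of $e$. Call the template *certified* if all its outcomes lie in $P$.

A certified template is safe. To see this, suppose that $(x,y)$, $(x,y')$ and $(x',y)$ match it. Then $(x',y')$ has the prescribed letter in each letter field. In a field labeled $e$, its image is a corner of $e$. Hence $h(x',y')$ is an outcome and lies in $P$. Taking $x'=x$ and $y'=y$ shows also that the template is contained in $R$.

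We claim that a word $w$ with a factorization tree of height at most $H$ matches a template that has at most $2^{H+1}-1$ fields and whose outcomes are all $\ge h(w)$. The proof is by induction on $H$.

- If $w$ is a letter, use one letter field.
- If $w$ has two children, concatenate their templates.
- Otherwise $w=w_1\cdots w_r$ with $r\ge3$, and every $h(w_i)$ equals one idempotent $e$. Use the template of $w_1$, then a single field labeled $e$ for $w_2\cdots w_{r-1}$, then the template of $w_r$. Every outcome has the form $\alpha c\beta$, where $\alpha,\beta\ge e$ and $c$ is a corner of $e$. Since the theory is benign,
$$\alpha c\beta\ \ge\ ece\ \ge\ e=h(w).$$

In the last two cases there are at most $2(2^H-1)+1$ fields. This proves the claim.

If $w\in R$, the template so obtained is certified, because $P$ is closed upward. So the certified templates with at most $K=2^{9|M|+1}$ fields form a safe cover. There are $O(n^K)$ of them, and whether a template is certified depends only on its sequence of labels.

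Finally, we must decide whether some $z$ makes both $(x,z)$ and $(x',z)$ match a template. The fields constrain disjoint segments of $z$, so they can be treated separately. Letter fields are immediate. For a field labeled $e$, scan the field while maintaining the subset of $M^2$ that the two images can jointly reach under some choice of $z$. At the end, check that it contains $(e,e)$. ■

### 3.2. Convergence results

The next theorem applies to any theory, finite-state or not.

**Theorem 2** *Given a safe cover of degree $N$ and a target with $s$ rules, P-EBL makes at most $sN(N+1)$ mistakes. The target can also be learned from*
$$m=\left\lceil \frac{2sN}{\epsilon}\ln\frac{sN}{\delta}\right\rceil$$
*unlabeled examples and at most $mN$ statistical queries of tolerance $\epsilon/(4mN)$.*

**Proof:** Let $C=\bigcup_jR_{y_j}$. Call the nonempty sets $L_{y_j}$, for $L$ in the cover, the *pieces* of $C$. There are at most $sN$ pieces, and their union is $C$. By Lemma 1, any example in a piece has an analogy class that contains the piece and is contained in $C$.

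When P-EBL errs on a positive example, it adds such a class, which is never deleted. So there are at most $sN$ mistakes on positive examples, and at most $sN^2$ sets are ever added. Each mistake on a negative example deletes at least one set. This gives the mistake bound.

The SQ learner forms the at most $mN$ analogy classes of its unlabeled examples. With probability at least $1-\delta$, the sample meets every piece of probability at least $\epsilon/(2sN)$. In that event, the classes contained in $C$ cover all of $C$ except a set of probability at most $\epsilon/2$.

For each class $G$, the learner estimates $\Pr[x\in G\setminus C]$ to within $\tau=\epsilon/(4mN)$. It keeps $G$ if the estimate is at most $\tau$, and outputs the union of the classes kept. Every class contained in $C$ is kept. The false positives have total probability at most $2\tau mN=\epsilon/2$. ■

Together with Theorem 1, this gives the positive half of our results.

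**Corollary 1** *Every benign finite-state theory is robustly learnable.*

## 4. Lower bounds

### 4.1. Covering learners

**Definition 5** *A* gadget *consists of words $u,v$ over $A\times B$ and four* blocks *$w_{ij}=(x_i,y_j)$, $i,j\in\{0,1\}$, with the following property. For all $d\ge1$ and $a,b\in\{0,1\}^d$, the word*
$$u\,w_{a_1b_1}\cdots w_{a_db_d}\,v$$
*is in $R$ if $a\cdot b=0$, and is not in $R$ if $a\cdot b=1$.*

The example in this word depends only on $a$, and the explanation only on $b$. We write them as $X(a)$ and $Y(b)$. Their length is linear in $d$. Nothing is required when $a\cdot b\ge2$.

**Lemma 2** *A finite-state theory that is not benign has a gadget.*

**Proof:** There are an idempotent $e$, a corner $c$ of $e$, and $\alpha,\beta\in M$ with $\alpha e\beta\in P$ and $\alpha ece\beta\notin P$. Take the blocks that witness the corner, and choose $u,v$ with images $\alpha e$ and $e\beta$. The displayed word has image $\alpha e\beta$ if $a\cdot b=0$, and $\alpha ece\beta$ if $a\cdot b=1$. ■

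Call a pair $(a,b)$ *disjoint* if $a\cdot b=0$. We need the following theorem of Kaibel and Weltge (2015): *if $F,F'\subseteq\{0,1\}^d$ and $F\times F'$ contains no pair with $a\cdot b=1$, then it contains at most $2^d$ disjoint pairs.*

Call a subset of $\{0,1\}^d$ *sound for $b$* if it contains no $a$ with $a\cdot b=1$.

**Lemma 3** *Let each $a\in\{0,1\}^d$ be assigned a list of at most $N$ subsets of $\{0,1\}^d$. Choose $(a,a',b)$ uniformly among the triples with $a\cdot b=a'\cdot b=0$. The probability that $a'$ belongs to a set on the list of $a$ that is sound for $b$ is at most $N(4/5)^d$.*

**Proof:** There are five possibilities in each coordinate, hence $5^d$ triples. Fix $a$ and a set $G$ on its list. The product $G\times\{b:G\text{ is sound for }b\}$ contains no pair with inner product $1$, so it contains at most $2^d$ disjoint pairs $(a',b)$. The event therefore contains at most $2^d\cdot N\cdot2^d$ triples. ■

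Note that, given $b$, the vectors $a$ and $a'$ in this lemma are independent and uniform among the vectors disjoint from $b$.

**Definition 6** *A* covering learner with $N$ proposals *assigns to each example, in advance, a list of at most $N$ arbitrary sets. It is incremental, and its hypothesis is always a union of sets from the lists of the positive examples it has seen.*

The sets need not be rules of the theory, and the learner's computation is unrestricted.

**Theorem 3** *Suppose a theory has a gadget, and let $n$ be the length of $X(a)$ for $a\in\{0,1\}^d$. If a covering learner with $N$ proposals makes at most $E$ mistakes on every one-rule target of length $n$, then*
$$EN\ \ge\ \tfrac12\,(5/4)^d=2^{\Omega(n)}.$$

**Proof:** The first positive example is always misclassified, so $E\ge1$. Draw $b$ as in Lemma 3. Draw $a^1,\dots,a^{2E}$ independently and uniformly among the vectors disjoint from $b$. Let the target be $R_{Y(b)}$, and present the positive examples $X(a^1),\dots,X(a^{2E})$ in order.

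Before each of them, present false positives of the current hypothesis until it has none. This process stops, since each false positive is a mistake.

At least $E$ of the positive examples are classified correctly. If $X(a^j)$ is one of them, it lies in a set $G\subseteq R_{Y(b)}$ proposed by some $X(a^i)$ with $i<j$. By the gadget property, $X^{-1}(G)$ is sound for $b$. Applying Lemma 3 to each pair $i<j$ and taking expectations gives
$$E\le\binom{2E}{2}N(4/5)^d\le 2E^2N(4/5)^d. \qquad ■$$

**Corollary 2** *For a finite-state theory, the following are equivalent:*

1. *it is benign;*
2. *it has safe covers of polynomial size;*
3. *it has a covering learner with polynomially many proposals and mistakes;*
4. *it has no gadget.*

**Proof:** Theorem 1, Theorem 2, Theorem 3 and Lemma 2 give the implications $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$. ■

In particular, rewriting a theory that is not benign cannot bring it within reach of A-EBL. Suppose some other theory, of any kind, had polynomially many explanations per example and expressed each original rule as a union of polynomially many rules. Running P-EBL on it would contradict Theorem 3.

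### 4.2. Conjunctive theories

We now drop all restrictions on the form of the learner. A rule produced by EBG is a conjunction of operational tests. The next definition describes theories in which each test is simple, although there may be polynomially many of them.

**Definition 7** *A finite-state theory $R$ is* conjunctive *if there are $k\ge0$ and a tame finite-state relation $Q$ such that*
$$(x,y)\in R\iff \big((x,i_1,\dots,i_k),\,y\big)\in Q\ \text{ for all positions }i_1,\dots,i_k .$$
*Here the positions are written as marks on $x$, using the alphabet $A\times\{0,1\}^k$.*

For instance, $Q$ is tame if it is regular and is a fixed Boolean combination of comparisons $\varphi(x,\bar\imath)\le\psi(y,\bar\imath)$ between natural numbers with polynomially many bits. This includes equality tests, order tests, and properties of the example or the explanation alone.

To check this, fix $\bar\imath$. Each comparison and its negation have polynomial safe covers, as in Section 2.4. For a union of relations, unite their covers; for an intersection, intersect their members pairwise. The pairs with incorrect markings form a product set, which is safe for the complement of $Q$. Now apply Corollary 2 to $Q$ and its complement.

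We first record two standard facts. The proof of the first follows Blum et al. (1994) and Szörényi (2009).

**Lemma 4** *Let the concepts $C_1,\dots,C_J$ be pairwise independent events of probability $\rho\in(0,1)$ under some distribution, and let $\epsilon=\rho(1-\rho)/2$. Suppose an SQ learner with $q$ queries of tolerance $\tau$ reaches error $\epsilon$ on each $C_j$ with probability at least $1/2$. Then $q/\tau^2+1/\epsilon^2\ge2J$.*

**Proof:** Identify concepts with their indicator functions. The functions $C_j-\rho$ are orthogonal and have squared norm at most $1/4$. So for any $\psi$ with $|\psi|\le1$, Bessel's inequality gives
$$\sum_j\big(\mathbf E[\psi\,(C_j-\rho)]\big)^2\le1/4 .$$

Fix the learner's coins and unlabeled examples. Answer each query $\phi$ as though the label were an independent bit of mean $\rho$. Taking $\psi=\phi(\cdot,1)-\phi(\cdot,0)$ shows that this answer is illegal for at most $1/(4\tau^2)$ targets.

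A hypothesis $H$ with error at most $\epsilon$ on $C_j$ satisfies $\mathbf E[H(C_j-\rho)]\ge\rho(1-\rho)-\epsilon=\epsilon$. So the final hypothesis is good for at most $1/(4\epsilon^2)$ targets. Use the oracle that gives these answers whenever they are legal, and average over $j$. This yields $J/2\le q/(4\tau^2)+1/(4\epsilon^2)$. ■

Say that a theory *expresses disjointness* if there are efficiently computable encodings $X,Y$ of $\{0,1\}^d$, of size $O(d)$, with $X(a)\in R_{Y(b)}$ exactly when $a\cdot b=0$.

**Lemma 5** *A theory that expresses disjointness is DNF-hard. Its SQ learners need $q/\tau^2\ge n^{\Omega(\log n)}$ for infinitely many $n$, even when $s=O(n)$ and $\epsilon=1/8$.*

**Proof:** For $r$ Boolean variables, index $d=2r$ coordinates by the literals. Encode an assignment by the set $a$ of literals it falsifies, and a term by the set $b$ of literals it contains. The term is satisfied exactly when $a\cdot b=0$. An $s$-term DNF thus becomes a specialization with $s$ rules.

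For the second claim, apply Lemma 4 under the uniform distribution to the $r^{\Omega(\log r)}$ parities of $\lfloor\log_2r\rfloor$ variables. Each has a DNF with at most $r$ terms. ■

A gadget falls short of expressing disjointness, since a second intersection might undo the effect of the first. To exclude this, we make the blocks indistinguishable to any test that has no mark inside them.

**Lemma 6** *Let $R$ have a gadget, and let $g$ be the syntactic morphism of a tame relation $Q$ as in Definition 7. Then $R$ has a gadget whose four blocks, read without marks, have the same idempotent image under $g$.*

**Proof:** Let the monoid of $Q$ have $N$ elements, and choose $d$ with $(5/4)^d>N^2$. Color each disjoint pair $(a,b)$ by $g(w_{a_1b_1}\cdots w_{a_db_d})$.

We claim that some color class is not safe for the relation $a\cdot b\ne1$. Suppose all are safe, and assign to each $a$ its $N$ analogy classes. For a random triple as in Lemma 3, the pairs $(a,b)$ and $(a',b)$ have the same color with probability at least $1/N$, because $a$ and $a'$ are independent and identically distributed given $b$. When they do, Lemma 1 puts $a'$ in a class of $a$ that is sound for $b$. Hence $1/N\le N(4/5)^d$, a contradiction.

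So there are disjoint pairs $(a,b),(a,b'),(a',b)$ of one color with $a'\cdot b'=1$. Use the products of blocks belonging to these three pairs and to $(a',b')$ as new blocks $w_{00},w_{01},w_{10},w_{11}$. The new $w_{11}$ contains the old $w_{11}$ once, and the other new blocks do not contain it. Thus we again have a gadget, and now three of its blocks have the same image.

Choose $\omega\ge1$ so that $e=g(w_{00})^\omega$ is idempotent. The four words $w_{ij}w_{00}^{\omega-1}$ have images $e,e,e,c$, where $c$ is a corner of $e$ in the monoid of $Q$. Since $Q$ is tame, $ece=e$. The blocks $w_{00}^{\omega}\,w_{ij}\,w_{00}^{2\omega-1}$ therefore all have image $e$, and they still form a gadget. ■

**Theorem 4** *A conjunctive theory is robustly learnable if it is benign. Otherwise it is DNF-hard and has no polynomial SQ learner.*

**Proof:** The first statement is Corollary 1. For the second, take a gadget from Lemmas 2 and 6. Write $w=w_{00}$ and $z=w^{k+1}$, and let
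$$W(a,b)=u\;z\,w_{a_1b_1}\,z\,w_{a_2b_2}\,z\cdots w_{a_db_d}\,z\;v .$$
Its example depends only on $a$, and its explanation only on $b$. If $a\cdot b=0$, then $W(a,b)\in R$. By Lemma 5, it remains to show that $W(a,b)\notin R$ whenever $a_t=b_t=1$ for some $t$.

The word $u\,z\,w_{11}\,z\,v$ is not in $R$, so some placement of the $k$ marks on it violates $Q$. Each copy of $z$ has $k+1$ blocks and hence has a block without marks. Showing these two blocks in brackets, write the word as
$$u\;w^i\,[w]\,w^{k-i}\;w_{11}\;w^{j}\,[w]\,w^{k-j}\;v .$$

The part of $W(a,b)$ between $u$ and the block $w_{a_tb_t}$ is a product of at least $k+1$ blocks that begins and ends with $z$. It can therefore be written as $w^iZw^{k-i}$, with $Z$ a nonempty product of blocks. Likewise, the part between $w_{a_tb_t}$ and $v$ can be written as $w^jZ'w^{k-j}$.

By Lemma 6, $g(Z)=g(Z')=g(w)$. Replacing the bracketed blocks by unmarked copies of $Z$ and $Z'$ leaves the image of the marked word unchanged. The result is a marking of $W(a,b)$ that violates $Q$, so $W(a,b)\notin R$. ■

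### 4.3. Rules with exceptions

A *rule with $j$ exceptions* is a set
$$R_{y_0}\setminus(R_{y_1}\cup\dots\cup R_{y_j}).$$
Let $R^{[t]}$ be the theory whose rules are the rules of $R$ with at most $t$ exceptions. Here the classification needs no conjunctiveness assumption.

For a prime $p$ and a constant $\theta\in(0,1)$, the *noisy equations problem* is to distinguish uniform pairs in $\mathbb Z_p^r\times\mathbb Z_p$ from pairs $(a,c)$ produced as follows. A secret $b\in\mathbb Z_p^r$ is fixed, and $a$ is uniform. With probability $1-\theta$ we have $c=a\cdot b \bmod p$, and otherwise $c$ is uniform. For $p=2$ this is learning parity with noise.

**Theorem 5** *Let $R$ be any finite-state theory, and fix $t\ge1$. If $R$ is tame, then $R^{[t]}$ is robustly learnable. Otherwise $R^{[t]}$ has no polynomial SQ learner, and at least one of the following holds.*

1. *$R^{[1]}$ is DNF-hard, even without noise.*
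2. *For some prime $p$, a polynomial pac-learner for single rules of $R$ under classification noise of rate $\theta/(1+\theta)$ solves the noisy equations problem in polynomial time.*

**Proof:** Encode the explanations of $R^{[t]}$ over the disjoint union of the alphabets $B^{j+1}$, $0\le j\le t$. Strings that mix these alphabets get the empty rule. This makes $R^{[t]}$ finite-state.

If $R$ is tame, both $R$ and its complement have polynomial safe covers. Intersect a safe set for $R$, applied to $(x,y_0)$, with safe sets for the complement, applied to $(x,y_1),\dots,(x,y_j)$. These intersections form a polynomial safe cover of $R^{[t]}$. Corollaries 2 and 1 now apply.

Suppose $R$ is not tame. Then $f=ece\ne e$ for some idempotent $e$ and some corner $c$ of $e$. Replace the four witnessing blocks $w_{ij}$ by $w_{00}w_{ij}w_{00}$. Their images become $e,e,e,f$, and $ef=fe=f$. With the convention $f^0=e$,
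$$h(w_{a_1b_1}\cdots w_{a_db_d})=f^{\,a\cdot b}.$$
Replacing every block by its $j$-th power replaces $f$ by $f^j$. Let $f^\omega$, $\omega\ge1$, be the idempotent power of $f$.

*Case 1: $f^\omega\ne e$.* We may assume that $f$ is idempotent. Since $M$ is the syntactic monoid, there are words $u,v$ such that exactly one of $h(u)\,e\,h(v)$ and $h(u)\,f\,h(v)$ lies in $P$.

If it is the first, $R$ expresses disjointness. If it is the second, we obtain encodings with $X(a)\in R_{Y(b)}$ exactly when $a\cdot b\ne0$. Add one coordinate, equal to $1$ in every example. Then
$$X(1,a)\in R_{Y(1,\mathbf 0)}\setminus R_{Y(0,b)}\iff a\cdot b=0 .$$
Either way $R^{[1]}$ expresses disjointness, and Lemma 5 applies.

*Case 2: $f^\omega=e$.* Now $f$ generates a nontrivial cyclic group with identity $e$, and we may assume that its order is a prime $p$. Choose $u,v$ that distinguish $e$ from $f$. Then
$$\Sigma=\{j\in\mathbb Z_p: h(u)\,f^j\,h(v)\in P\}$$
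is nonempty and proper. Let $\rho=|\Sigma|/p$.

Encode each residue $a_i$ by a $(p-1)\times(p-1)$ array of bits whose first $a_i$ rows are ones. Encode $b_i$ by such an array whose first $b_i$ columns are ones. The arrays share $a_ib_i$ ones. So single rules of length $O(r)$ express all the concepts
$$C_b=\{a\in\mathbb Z_p^r: a\cdot b\bmod p\in\Sigma\}.$$
For uniform $a$, pairwise linearly independent vectors $b$ give pairwise independent concepts of probability $\rho$. There are at least $p^{r-1}$ such vectors, so Lemma 4 gives an exponential SQ lower bound.

For the reduction, label each pair $(a,c)$ by whether $c\in\Sigma$. Then, with probability $\kappa=\theta/(1+\theta)$, overwrite the label by an independent bit of mean $1-\rho$.

Suppose the pairs are noisy equations with $b\ne0$; the case $b=0$ can be detected directly. Since $\theta(1-\kappa)=\kappa$, the label equals $C_b(a)$ with probability $1-2\kappa$ and is otherwise a fair bit. This is classification noise of rate $\kappa$. A hypothesis with error at most $\epsilon=\rho(1-\rho)/2$ then has covariance at least $(1-2\kappa)\epsilon$ with the label.

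If the pairs are uniform, every hypothesis has covariance zero with the label. Running the learner within its time bound and estimating the covariance on fresh pairs distinguishes the two cases. ■

If $M$ contains no nontrivial group, Case 2 cannot occur. For these counter-free theories, the dichotomy between polynomial time and DNF-hardness holds without noise.

### 4.4. Branching recursion

The same method applies to recursion over terms. A *branching theory* has unary predicates and clauses of two forms:
$$p(f(X_1,\dots,X_k))\leftarrow \mathit{test}(f(X_1,\dots,X_k)),\,p_1(X_1),\dots,p_k(X_k),
\qquad p(X)\leftarrow \mathit{test}(X).$$
Each test is operational and defines a regular set of terms over a finite signature. We count matching the symbol $f$ as part of the test.

Examples are ground terms and explanations are trees of clauses, both of size at most $n$. Nodes are addressed by their paths from the root. Then $(x,y)\in R$ exactly when, at every node of $y$, the corresponding subterm of $x$ exists and passes the test.

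Fix a deterministic bottom-up automaton whose state at a node determines the results of all tests there. For $(x,y)\in R$, *color* each node of $y$ by its state in $x$ and its predicate in $y$. A color is *live* if it occurs in some pair of $R$. For a color $(\sigma,p)$ and an address $\pi$, define:

- a *term loop* as a term with a hole at $\pi$ that evaluates to $\sigma$ when the hole has state $\sigma$;
- a *proof loop* as a tree of clauses that derives $p$ from a single open goal $p$ at $\pi$.

A term loop $X$ *fits* a proof loop $Y$ if it passes all the tests in $Y$ when its hole has state $\sigma$. Call the theory *benign* if, for loops of any one live color and address, $X_1$ fits $Y_1$ whenever $X_0$ fits $Y_0$, $X_0$ fits $Y_1$, and $X_1$ fits $Y_0$.

**Theorem 6** *It is decidable whether a branching theory is benign. If it is, it is robustly learnable. Otherwise it is DNF-hard and has no polynomial SQ learner.*

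**Proof:** A tree automaton can read four superimposed loops and check that they violate the condition. Another can check that a superimposed pair lies in $R$ and contains a given color. Decidability follows by emptiness testing.

Suppose four loops violate the condition. Take $(x,y)\in R$ with a node of their color. At this node, insert the composition of $X_{a_1},\dots,X_{a_d}$ into $x$, and the composition of $Y_{b_1},\dots,Y_{b_d}$ into $y$. The holes line up, and the original nodes keep their states. So the new pair is in $R$ exactly when every $X_{a_i}$ fits $Y_{b_i}$, that is, when $a\cdot b=0$. Lemma 5 applies.

Now suppose the theory is benign. Form a *record* of $(x,y)\in R$ as follows, starting with $\nu$ at the root. Let $\nu'$ be a deepest node of $y$, at or below $\nu$, with the color of $\nu$. Write down an entry consisting of $\nu$, $\nu'$, their color, and the clause at $\nu'$. Repeat from each child of $\nu'$ in $y$.

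The color of $\nu'$ does not recur below it. Hence the record has at most $K$ entries, where $K$ depends only on the theory. For each record, let $L$ be the set of pairs in $R$ that have the recorded colors and clauses at the recorded addresses. These sets cover $R$.

To see that $L$ is safe, let $(x,y),(x,y'),(x',y)\in L$ and consider one entry. The parts of $x,x',y,y'$ rooted at $\nu$ and cut off at $\nu'$ are loops. Three combinations fit, so the fourth does too. At $\nu'$, the term $x'$ has the recorded state and $y'$ has the recorded clause, so that test is passed as well. This clause determines the children of $\nu'$ in $y'$, and each of them starts another entry. Every node of $y'$ is thus accounted for, and $(x',y')\in R$.

An example or explanation occurs only in records whose addresses it contains. The cover therefore has degree $O(n^K)$, and the relevant records can be enumerated from the example.

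To decide whether $x'\in G(x,L)$, first check the recorded states in both terms. Then pass upward over their common addresses, computing which predicates have a derivation that is valid for both terms and obeys the record. This takes polynomial time, so Theorem 2 completes the proof. ■

### 4.5. Discussion

Corollary 2 justifies the entries of Table 1.

- The threshold theory and its complement are covered as in Section 2.4.
- For the window theory, agreement on a fixed interval is a safe set. Its complement is covered by product sets that name a position of disagreement, and one more for incorrectly marked examples.
- The some-item theory is a union of $n$ product sets.
- The complement of some-item, and the last two theories, have gadgets with one-letter blocks.

Conjunctiveness cannot be dropped from Theorem 4 unless DNF is learnable. The not-one theory has a gadget, so it defeats every covering learner. Yet the negative examples of a specialization are exactly the solutions of the linear equations $x\cdot y_j=1$. A learner can predict "negative" precisely on the affine hull of the negative examples it has seen, and it then makes at most $n+1$ mistakes.

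The exponent in Corollary 1 must depend on the theory. The theory whose rules are conjunctions of $k$ literals is benign, and its specializations with $2^{k-1}$ rules include all parities of $k$ variables. By Lemma 4, its SQ learners need $q/\tau^2=\Omega(n^k)$.

Finally, P-EBL outputs a union of analogy classes, which need not be EBG rules. Each class contains only examples that the theory can explain, so the output does specialize the concept defined by the theory.

## 5. Related work

### 5.1. Other research in EBL

The specialization problem, the covering architecture, and the questions about noise, incremental learning and exceptions come from Cohen (1992). Cohen (1995; 1996) later proved hardness results for particular classes of recursive clauses, and for learning a string from automata that accept it. Those results exhibit hard classes. The present results decide, for each theory in a family, which side of the boundary it lies on.

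### 5.2. Research in computational learning theory

Blumer et al. (1989) learn unions by greedy covering when the base class has finite VC dimension and consistent hypotheses can be found efficiently. Benedikt and Mansutti (2026) show that, over automatic structures, finite VC dimension implies tractable approximate fitting. Benign theories can have VC dimension at least $n$, as the window theory does.

Maass and Warmuth (1998) handle exponentially many geometric features implicitly. The addition and deletion of candidates in Figure 1 follows the elimination method for infinite attribute spaces (Blum, 1992).

Finite-state theories are, up to padding, the automatic families whose learnability in the limit was studied by Jain, Luo and Stephan (2012). Grohe, Löding and Ritzert (2017) learn MSO-definable hypotheses on strings with the help of factorization forests. Their hypotheses are parameterized by a fixed number of positions, and so are polynomially many.

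### 5.3. Research in automata and communication complexity

Weber and Seidl (1991) characterize polynomial and exponential ambiguity of automata. That boundary counts explanations, and all five theories of Table 1 are on its exponential side. Tesson and Thérien (2005) classify regular languages by communication complexity in several models, and Ada (2008) gives partial results for the nondeterministic model.

Several of our tools are borrowed. Safe sets relax the difunctional relations of Riguet (1948). Inequalities of the shape $e\le ece$, and the induction that treats the middle of an idempotent factorization as a unit, come from work on polynomial closure (Pin & Weil, 1997). The rectangle bound is due to Kaibel and Weltge (2015). To our knowledge, the corner criterion, its use in learning from prototypes, and the resulting dichotomies are new.

## 6. Further work

One case is not classified for arbitrary learners: specialization *without* exceptions for finite-state theories that are neither benign nor conjunctive. Theorem 3 excludes covering learners there, and the not-one theory shows that linear algebra sometimes succeeds.

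Our bound on $K$ is exponential in $|M|$. It would be useful to compute the best exponent for a given theory. Other open directions are adversarial noise, and branching theories whose tests compare different subterms.

## 7. Conclusion

Exponentially many explanations need not prevent efficient learning. For a finite-state theory, what matters is whether analogies between examples are valid within polynomially many templates, and a finite computation decides this. When they are, P-EBL specializes the theory in polynomial time without identifying any correct explanation. When they are not, all covering learners fail, and a conjunctive theory is as hard as DNF. Applying the test to both a theory and its complement settles the problem with exceptions and noise for every finite-state theory, under the stated hardness assumptions.
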